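\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inp}[1]{\langle #1\rangle}

\title{Recovering Separated Constant-Amplitude Sinusoids with Random Phases up to the Parameter Count in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
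\maketitle

\begin{abstract}
We consider the recovery of $K$ complex sinusoids with constant amplitude (CA) from $N$ consecutive samples in each of $L$ channels. Counting parameters gives the necessary condition $N\ge(1/2+1/L)K$. We show that, for fixed $L\ge2$ and $N\to\infty$, this limit can be approached stably and in almost linear time. Suppose that the phases are independent and uniform, the amplitudes have bounded dynamic range, and the frequencies are separated by $\rho/N$ for a fixed $\rho>1/2+1/L$. Then, with high probability, an algorithm that does not know $K$ recovers all parameters to any prescribed accuracy in $N^{1+o(1)}$ operations, and it amplifies sufficiently small noise by a factor $N^{o(1)}$. For $\rho<1/2+1/L$, no estimator has such a guarantee. Thus three channels suffice for more frequencies than samples per channel, and a bounded number of channels suffices for any fixed ratio $K/N<2$. For $L\ge3$ and $N\ge6$, we also prove that the frequencies and amplitudes are almost surely identifiable, without separation, whenever $K(L+2)<2NL$.
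\end{abstract}

\noindent\textbf{Key words.} Frequency estimation, constant amplitude/modulus, resolution limit, identifiability, almost linear time.

\noindent\textbf{MSC codes.} 62M15, 94A12, 65T40, 14P10, 68W40

\section{Introduction}
A constant amplitude (CA) signal of model order $K$ is an $N\times L$ matrix $\m X^\star$ with entries
\begin{equation}\label{eq:model}
x^\star_{j,l}=\sum_{k=1}^K b_k\,e^{i\phi_{k,l}}\,e^{2\pi i(j-1)f_k}.
\end{equation}
The distinct frequencies $f_k\in\bT=\bR/\bZ$ and the amplitudes $b_k>0$ are common to the $L$ channels, and only the phases $\phi_{k,l}$ vary. We observe the full matrix $\m Y=\m X^\star+\m E$, where $\m E$ is noise. Following Wu, Yang and Xu \cite{WYX}, we call the recovery of the frequencies CA frequency estimation (CAFE). In array processing, it is the localization of $K$ phase-modulated sources from $L$ snapshots of a uniform linear array with $N$ sensors.

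The model has $K(L+2)$ real unknowns and the data consist of $2NL$ real numbers. As observed in \cite[Section 3.3]{WYX}, every method therefore needs
\begin{equation}\label{eq:count}
N\ge\rho_LK,\qquad \rho_L\triangleq\frac12+\frac1L .
\end{equation}
For $L\ge3$ this leaves room for $K>N$. That possibility has been a main attraction of the CA property since the work of Wax \cite{Wax}; see also \cite{VK}.

Algorithmic guarantees have remained far from \eqref{eq:count}. The analytic constant modulus algorithm and the estimators built on it assume $K\le\min\{N,\sqrt L\}$ \cite{ACMA,LV}. The nonconvex methods of \cite{Leshem,SMART,CHTGD} come without a proof of global convergence. The convex method SACA of \cite{WYX} is proved to be exact at a separation of about $4/N$, by a reduction to atomic norm minimization for general multichannel signals \cite{YX}. The constant can be lowered \cite{FG}, but a guarantee obtained through this reduction cannot reach $K\ge N$. Recovery of $K>N$ frequencies is demonstrated in \cite{WYX} by simulation with $N=5$. This leaves open whether \eqref{eq:count} is the true limit once stability and running time are taken into account.

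In this paper, we show that it is, by means of a method called \textbf{wi}ndowed \textbf{re}gular decoding (WIRE). The results are as follows.
\begin{enumerate}
\item Fix $L\ge2$ and $\rho>\rho_L$, and let $N$ be large. For \emph{every} set of frequencies separated by $\rho/N$ and every choice of amplitudes with bounded dynamic range, WIRE recovers the model order and all parameters in almost linear time, with high probability over independent uniform phases. In white Gaussian noise of standard deviation at most $N^{1/2-\tau}$ times the largest amplitude, with $\tau>0$ fixed, its frequency error is within a factor $N^{o(1)}$ of the Cram\'er--Rao bound for one isolated sinusoid (see Section~\ref{sec:main}).
\item Separation by $\rho/N$ can be weakened to a bound on the local density and a much smaller minimum gap, and uniform phases can be replaced by independent phases with bounded densities. In particular, $K\le N/\rho$ independent uniform frequencies are recovered from noiseless data in quasi-polynomial time (see Section~\ref{sec:main}).
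\item The constant $\rho_L$ is optimal for every $L\ge2$, whatever the running time (see Section~\ref{sec:sharp}).
\item If $L\ge3$, $N\ge6$ and $K(L+2)<2NL$, then arbitrary frequencies and amplitudes are identifiable from noiseless data for almost all phases. This includes $K=2N-1$ when $L\ge4N-1$ (see Section~\ref{sec:sharp}).
\end{enumerate}
The first two results are asymptotic in $N$, and their constants are very large. They determine what is computationally possible. We do not propose WIRE as a practical solver, and we report no simulations.

\subsection{Relations to Prior Art}
To our knowledge, no polynomial-time method had been proved to recover $K>N$ frequencies in \eqref{eq:model} to arbitrary accuracy from a bounded number of channels. Higher-order cumulants do resolve more sources than sensors \cite{CFA}, but they become exact only as $L\to\infty$. When $K>N$, the coefficients in a channel are not determined linearly even if the frequencies are known. A system of $KL$ quadratic constraints must then be solved along with the frequencies.

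WIRE splits the problem into short ones with a Gaussian window. This device is used by Fei and Zhang in SCAN-MUSIC \cite{FZ}, where the short problems are solved by a subspace method. Here the short problems may themselves have more frequencies than samples, and the main task is to show that they determine their solutions stably. We search only among candidates with a well-conditioned Jacobian, in the spirit of typical-set decoding and almost lossless analog compression \cite{WV}. The proof then has two parts.

First, the true Jacobian is well conditioned with overwhelming probability. We isolate one coefficient of a determinant, which is a product of confluent Vandermonde determinants. This is a quantitative use of the degeneration idea behind Draisma's tropical bounds on secant dimensions \cite{Draisma}, and it is where the constant $\rho_L$ arises. Second, a well-conditioned candidate that fits the data is correct. We remove a small set of true frequencies with an annihilating filter, as in Prony's method, and show that the possible errors form a short list that does not depend on the removed phases. The CA constraint makes it unlikely that these phases are compatible with any listed error that is appreciable at all the removed frequencies.

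Uniqueness conditions based on counting dimensions go back to \cite{Wax,VK}, and our identifiability theorem follows that approach. Its proof supplies a dimension bound valid for every competing set of frequencies and amplitudes, so that no transversality has to be assumed. In the almost sure sense used here, the resulting order $2N-1$ exceeds the figure $2N-3$ quoted in \cite[Section 4.1]{WYX}.

\subsection{Notation}
Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms, the former for the short vectors attached to one frequency. The minimum wrap-around distance between frequencies is $\Delta_f$. Noise is measured by
\[
\|\m E\|_\circ=\frac1N\max_l\sup_{f\in\bT}\Big|\sum_j e_{j,l}\,e^{-2\pi ijf}\Big|,
\]
which is, up to a factor of at most $L$, the dual CA atomic norm of \cite{WYX} divided by $N$.

Let $\bT_R=\bR/R\bZ$, and let $\|g\|_{C^n}$ be the largest supremum norm of $g,g',\dots,g^{(n)}$. For a $\bC^L$-valued distribution $\nu$ on $\bT_R$, put
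\[
\cF_m\nu=\big(\inp{\nu,e^{2\pi ijt/R}}\big)_{|j|\le m},\qquad
\|\nu\|_{-n}=\sup\{|\inp{\nu,g}|:\|g\|_{C^n}\le1\}.
\]
The positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $L$ and $\rho$. In the analysis of WIRE, $N$ is sufficiently large in terms of $L$ and $\rho$.

\section{Windowed Regular Decoding for CAFE (WIRE)}
\subsection{Signal Class and Parameters}
\begin{definition}
Let $\Lambda\ge1$. The pair $(\m f,\m b)$ is \emph{$(\rho,\Lambda)$-admissible} if every arc $I\subset\bT$ contains at most $N|I|/\rho+\Lambda$ frequencies, $\Delta_f\ge e^{-\Lambda}/N$, and $e^{-\Lambda}\le b_k\le1$ for all $k$.
\end{definition}

Fix $L\ge2$ and $\rho>\rho_L$. If $\Delta_f\ge\rho/N$, the two conditions on the frequencies hold with $\Lambda=1$. Choose constants $\rho_L/\rho<\lambda_0<\lambda_1<\lambda_2<1$ and set
\begin{equation}\label{eq:par}
R=\big\lceil\max\{\Lambda^{20},(\log N)^{3/4}\}\big\rceil,\qquad
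Q=e^{R^{0.05}},\qquad \kappa=e^{R^{0.8}},\qquad \eta=e^{-\gamma R},
\end{equation}
and $m_n=\lfloor\lambda_nR/2\rfloor$ for $n=0,1,2$. The constant $\gamma\in(0,1/4)$ is fixed below. We assume $R\le N$. These scales satisfy
\begin{equation}\label{eq:scales}
R^{O(1)}\le Q,\qquad e^\Lambda\le Q,\qquad Q^{O(R^{0.7})}=\kappa^{o(1)},\qquad \kappa\,Q^{O(R^{0.9})}=\eta^{-o(1)}.
\end{equation}

We index the rows by $q=j-1-\lfloor N/2\rfloor$. This shifts each phase by the deterministic amount $2\pi\lfloor N/2\rfloor f_k$, and we keep the same symbols for the shifted phases. Write $t_k=Nf_k$, $\m u_k=(e^{i\phi_{k,l}})_l$ and $\m\xi=(b_k,t_k,\m\phi_k)_k$. We call the $t_k$ \emph{nodes}. Then $\m X^\star=G(\m\xi^\star)$, where $\m\xi^\star$ is the true parameter and row $q$ of $G(\m\xi)$ is $\sum_kb_k\m u_ke^{2\pi iqt_k/N}$.

\subsection{Reduction to Short CA Signals}
Let $\omega_0=(1-\lambda_2)/4$. Let $\psi$ be an even, piecewise polynomial $C^2$ function that equals $1$ near $0$ and vanishes outside $[-\omega_0,\omega_0]$. Define the real window
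\[
w(t)=\int\widehat w(\omega)e^{2\pi i\omega t}\,d\omega,\qquad \widehat w(\omega)=\sqrt R\,e^{-\pi R\omega^2}\psi(\omega).
\]
Two integrations by parts show that $w(t)-e^{-\pi t^2/R}$ and its first two derivatives are $O(e^{-cR}/(1+t^2))$. Hence $\|w\|_{C^2}\le3/2$, $\|w\|_{L^1}\le R$, and $w\ge0.9$ on $[-2,2]$. We take $\gamma$ small enough that
\begin{equation}\label{eq:tail}
|w(t)|+|w'(t)|\le\frac{\eta^3}{1+t^2}\qquad\text{for }|t|\ge R/6 .
\end{equation}

For $p=0,\dots,N-1$ and $|j|\le m_2$, define the local data
\[
(\cW_p\m Y)_j=\frac1N\sum_q\widehat w\Big(\frac qN-\frac jR\Big)e^{-2\pi iqp/N}\,\m Y_{q,:}.
\]
Only rows with $|q|\le(1/2-\omega_0)N$ occur, and these are all observed. With $g_j(t)=w(t)e^{2\pi ijt/R}$, Poisson summation gives
\begin{equation}\label{eq:poisson}
(\cW_pG(\m\xi))_j=\sum_k\sum_{n\in\bZ}b_k\m u_k\,g_j(t_k-p+nN).
\end{equation}
Likewise $(\cW_p\m E)_j=\int_\bR g_j(t-p)\,N^{-1}\sum_q\m E_{q,:}e^{-2\pi iqt/N}\,dt$, so that
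\begin{equation}\label{eq:noise}
\|\cW_p\m E\|\le Q\|\m E\|_\circ .
\end{equation}
Reading $t_k-p$ modulo $N$, define the \emph{true window} as the following measure on $\bT_R$:
\[
\mu_p=\sum_{|t_k-p|\le R/4}b_k\,w(t_k-p)\,\m u_k\,\delta_{t_k-p}.
\]
For admissible $(\m f,\m b)$, it has at most $R/(2\rho)+\Lambda\le2R$ nodes. They are $1/Q$-separated, and an arc of $\bT_R$ of length $x$ contains at most $x/\rho+2\Lambda$ of them. By \eqref{eq:tail}--\eqref{eq:noise},
\begin{equation}\label{eq:fit}
\|\cW_p\m Y-\cF_{m_2}\mu_p\|\le\eta/2\qquad\text{whenever }\|\m E\|_\circ\le e^{-R}.
\end{equation}

\subsection{Regular Candidates}
Consider nodes $t_k\in\bT_R$ and vectors $\m u_k$ with unimodular entries. For a real vector $\m c$ with blocks $\m c_k=(\alpha_k,\beta_k,\m\theta_k)\in\bR^{L+2}$, define the distribution $\cT\m c$ by
\[
\inp{\cT\m c,g}_l=\sum_ku_{k,l}\big[(\alpha_k+i\theta_{k,l})\,g(t_k)+\beta_k\,g'(t_k)\big].
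\]
These distributions are the first-order variations of a CA measure. Let $\m J_m$ be the real matrix of the map $\m c\mapsto\cF_m\cT\m c$. It does not involve the amplitudes. For a real smooth function $h$, we have $h\,\cT\m c=\cT\m c'$ with
\begin{equation}\label{eq:mult}
\m c'_k=\big(h(t_k)\alpha_k+h'(t_k)\beta_k,\ h(t_k)\beta_k,\ h(t_k)\m\theta_k\big).
\end{equation}

\begin{definition}
A \emph{regular candidate} is a measure $\sum_ka_k\m u_k\delta_{t_k}$ on $\bT_R$ with at most $2R$ nodes, separated by $1/(2Q)$, with $a_k\in[-2,2]$ and $|u_{k,l}|=1$, such that $\|\m J_{m_1}\m c\|\ge\|\m c\|/\kappa$ for all $\m c$.
\end{definition}

\subsection{Algorithm and Computational Complexity}\label{sec:alg}
Given $\m Y$, $\rho$, $\Lambda$ and an accuracy $\varepsilon\in(0,1)$, WIRE performs three steps. It stops if one of them cannot be carried out.

\begin{enumerate}
\item \emph{Local search.} For each $p$, find a regular candidate $\mu_p'$ with $\|\cW_p\m Y-\cF_{m_2}\mu'_p\|\le\eta$.
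\item \emph{Merging.} Each atom $a\m u\delta_t$ of $\mu'_p$ with $|t|\le1$ and $|a|\ge1/(2Q)$ reports the node $p+t$ with coefficient vector $a\m u/w(t)$. Keep one report from each group of reports less than $1/(2Q)$ apart. Their nodes, moduli and phases form the initial estimate $\m\xi^0$.
\item \emph{Refinement.} Run $O(\log(2/\varepsilon))$ steps of
\begin{equation}\label{eq:iter}
\m\xi^{n+1}=\m\xi^n+\cS\big(\m Y-G(\m\xi^n)\big).
\end{equation}
\end{enumerate}
The real-linear map $\cS$ is built from $\m\xi^0$. Let $\m J^p$ be the matrix $\m J_{m_1}$ of the nodes $t_k^0-p$ with $|t^0_k-p|\le R/5$ and their phases $\m\phi^0_k$. With $w$ and $w'$ evaluated at $t_k^0-p$, put
\[
\m M_{k,p}(\dot b,\dot t,\dot{\m\phi})=\big(w\dot b+b_k^0w'\dot t,\ b_k^0w\dot t,\ b_k^0w\dot{\m\phi}\big).
\]
Let $\cW_p^1$ be the restriction of $\cW_p$ to $|j|\le m_1$. Block $k$ of $\cS\m Z$ is $\m M_{k,p}^{-1}\big[(\m J^p)^\dagger\cW^1_p\m Z\big]_k$, where $p$ is an integer nearest to $t_k^0$.

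To bound the cost of the first step, we use the following result \cite{Renegar,BPR}. Suppose that a subset of $[-2,2]^v$ is defined by $s$ polynomial equations and inequalities of degree at most $d$, with integer coefficients of at most $B$ bits. Then $(sd)^{O(v)}B^{O(1)}$ bit operations suffice to decide whether it is empty and, if it is not, to find a point within $2^{-B}$ of it.

For each possible number of nodes, our variables are the $a_k$ and the real and imaginary parts of $e^{2\pi it_k/R}$ and $u_{k,l}$. There are $O(R)$ of them. Separation is expressed by chord lengths, and the lower bound on $\m J_{m_1}$ by the leading principal minors of a shift of $\m J_{m_1}^T\m J_{m_1}$. This gives $R^{O(1)}$ conditions of degree $R^{O(1)}$. On the event considered in Section~\ref{sec:proof}, $\mu_p$ satisfies every inequality with a constant factor to spare. We may therefore tighten the thresholds slightly and round the data and the constants to $O(R)$ bits. The resulting set contains $\mu_p$ and consists of valid outputs of the first step. Each search thus takes $R^{O(R)}$ operations and returns the parameters of a valid output to accuracy $\eta$.

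All the $\cW_p\m Z$ are computed by $O(R)$ fast Fourier transforms. The matrix $G(\m\xi)$ is computed to entrywise accuracy $\varepsilon e^{-R}$ in $N(R+\log(N/\varepsilon))^{O(1)}$ operations by a nonuniform fast Fourier transform \cite{DR}. The total is $NR^{O(R)}\log^{O(1)}(N/\varepsilon)$ arithmetic operations, counting an evaluation of an elementary function as one operation.

\section{Theoretical Guarantees}
\subsection{Recovery up to the Parameter Count}\label{sec:main}
Our main result is proved in Sections~\ref{sec:proof}--\ref{sec:decode}.

\begin{theorem}\label{thm:main}
Fix $L\ge2$ and $\rho>1/2+1/L$. There are $C,c,N_0>0$ with the following property. Let $N\ge N_0$ and $\Lambda\ge1$, and suppose that $R$ in \eqref{eq:par} is at most $N$. Let $(\m f,\m b)$ be $(\rho,\Lambda)$-admissible, and let the phases be independent, with densities on $[0,2\pi)$ bounded by $e^\Lambda$. Then the following holds with probability at least $1-\exp(-cR^{3/2})$. For every $\m E$ with $\|\m E\|_\circ\le e^{-R}$ and every $\varepsilon\in(0,1)$, WIRE returns exactly $K$ sinusoids and, after relabeling,
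\[
\max_{k,l}\Big\{N|\widehat f_k-f_k|,\ |\widehat b_k-b_k|,\ |\widehat\phi_{k,l}-\phi_{k,l}|\Big\}\le e^R\|\m E\|_\circ+\varepsilon ,
\]
where frequencies are compared modulo $1$ and phases modulo $2\pi$. It uses at most $NR^{CR}\log^C(N/\varepsilon)$ operations.
\end{theorem}

The assumption on the phases covers arbitrary deterministic phases, such as those of coherent sources, perturbed by independent uniform jitter of width $e^{-\Lambda}$.

\begin{corollary}\label{cor}
Fix $L\ge2$, $\rho>1/2+1/L$ and $b_{\min},\tau>0$. Let $b_k\in[b_{\min},1]$, and let the phases be independent and uniform. Each of the following holds with probability $1-O(1/N)$ as $N\to\infty$.
\begin{enumerate}
\item Suppose that $\Delta_f\ge\rho/N$ and that $\m E$ is white complex Gaussian noise of standard deviation $\sigma\le N^{1/2-\tau}$. Then WIRE finds all frequencies with error at most $\sigma N^{-3/2+o(1)}+\varepsilon/N$ in $N^{1+o(1)}\log^C(2/\varepsilon)$ operations.
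\item Suppose that $K\le N/\rho$, that the frequencies are independent, uniform and independent of the phases, and that $\m E=\m0$. Then WIRE, with suitable input parameters, finds all frequencies, amplitudes and phases to accuracy $\varepsilon$ in $\exp((\log N)^{C})\log^C(2/\varepsilon)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\Lambda$ is constant, so $R^{CR}=N^{o(1)}$. Bernstein's inequality for trigonometric polynomials and a union bound over $O(N)$ frequencies give $\|\m E\|_\circ\le C\sigma\sqrt{(\log N)/N}$ with probability $1-O(1/N)$. Theorem~\ref{thm:main} applies.

In the second case, choose $\rho'\in(\rho_L,\rho)$ and $\lambda>0$ with $(e^\lambda-1)/\rho\le\lambda/\rho'$. By the Chernoff bound, a given arc of length $x/N$ contains more than $x/\rho'+\Lambda/2$ frequencies with probability at most $e^{-\lambda\Lambda/2}$. Take a union bound over the $N^2$ arcs with endpoints in $\bZ/N$. Moreover, $\Delta_f<e^{-\Lambda}/N$ has probability at most $K^2e^{-\Lambda}/N$. Thus $(\m f,\m b)$ is $(\rho',C\log N)$-admissible with probability $1-O(1/N)$, and Theorem~\ref{thm:main} applies again.
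\end{proof}

For comparison, the Cram\'er--Rao bound on the standard deviation of the frequency of one isolated sinusoid is of order $\sigma N^{-3/2}$ \cite{RB}.

\subsection{Sharpness and Identifiability}\label{sec:sharp}
The count \eqref{eq:count} alone does not say which parameters are lost when it fails. The next result shows that the frequencies are.

\begin{theorem}\label{thm:converse}
Let $L\ge2$ and $K>2L\lceil N/(L+2)\rceil$. For every $(\m f,\m b)$ and almost all phases, any one frequency can be moved to any sufficiently close value, with a continuous adjustment of the other parameters, without changing $\m X^\star$. For every measurable estimator, the set of $(\m f,\m b,\m\phi)$ for which it returns the exact frequencies from $\m X^\star$ has Lebesgue measure zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

If $\rho<\rho_L$ and $N$ is large, then $K=\lfloor N/\rho\rfloor-1$ satisfies the hypothesis, and the frequency vectors with $\Delta_f\ge\rho/N$ have positive measure. For almost all of them and almost all amplitudes, a given estimator succeeds with probability zero. Hence $\rho_L$ cannot be lowered in Theorem~\ref{thm:main}.

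If neither stability nor an algorithm is required, then separation and asymptotics can both be dropped.

\begin{theorem}\label{thm:ident}
Let $L\ge3$, $N\ge6$ and $K(L+2)<2NL$. For every $(\m f,\m b)$ and almost all phases, each representation of $\m X^\star$ in the form \eqref{eq:model} with at most $K$ terms has the same frequencies and amplitudes, up to order.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ident}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof rests on two statements about a single window. In both, $(\m f,\m b)$ is admissible, $p$ is fixed, and the phases are independent and uniform.

\begin{proposition}\label{prop:reg}
With probability at least $1-\exp(-cR^{3/2})$, the matrix $\m J_{m_1}$ of $\mu_p$ satisfies $\|\m J_{m_1}\m c\|\ge2\|\m c\|/\kappa$ for all $\m c$.
\end{proposition}

\begin{proposition}\label{prop:decode}
With probability at least $1-\exp(-cR^{1.9})$, every regular candidate $\mu'$ with $\|\cF_{m_2}(\mu_p-\mu')\|\le2\eta$ satisfies $\|\mu_p-\mu'\|_{-3}\le\eta^{1/5}$.
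\end{proposition}

Both events depend on at most $2RL$ phases. Passing to densities bounded by $e^\Lambda$ multiplies the failure probabilities by at most $(2\pi Q)^{2RL}=\exp(O(R^{1.05}))$. Since $\log N\le R^{4/3}$, both conclusions hold for all $p$ with probability at least $1-\exp(-cR^{3/2})$. We work on this event, which does not depend on $\m E$.

\emph{Local search.} By \eqref{eq:fit} and Proposition~\ref{prop:reg}, $\mu_p$ is feasible with the margins required in Section~\ref{sec:alg}. By Proposition~\ref{prop:decode}, the output satisfies $\|\mu_p-\mu_p'\|_{-3}\le\eta^{1/5}$.

\emph{Merging.} Fix a smooth function $\chi$ supported in $[-1/(5Q),1/(5Q)]$ with $0\le\chi\le1$, $\chi(0)=1$ and $\|\chi\|_{C^3}\le Q^{O(1)}$. Define the test functions
\begin{equation}\label{eq:chi}
\chi_{x,0}(t)=\chi(t-x),\qquad \chi_{x,1}(t)=(1+t-x)\,\chi(t-x).
\end{equation}
Their support contains at most one node of any $1/(2Q)$-separated set. Let $\m s\delta_x$ be an atom of $\mu_p$ or $\mu'_p$ with $|\m s|\ge1/(4Q)$. Testing with $\chi_{x,0}$ and $\chi_{x,1}-\chi_{x,0}$ shows that the other measure has an atom $\m s'\delta_{x'}$ with
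\[
|\m s-\chi(x'-x)\m s'|+|x'-x|\,|\chi(x'-x)\m s'|\le Q^{O(1)}\eta^{1/5}.
\]
Hence $|x'-x|$, and then $|\m s'-\m s|$, are at most $Q^{O(1)}\eta^{1/5}$. Every report is therefore this close to a true node and its coefficient vector. Conversely, every true node is within $1/2$ of some $p$, has amplitude at least $0.9/Q$ in $\mu_p$, and is reported. True nodes are $1/Q$-separated, so exactly $K$ reports are kept. With $\delta=\eta^{1/6}$ and suitable representatives of nodes and phases,
\[
\|\m\xi^0-\m\xi^\star\|_\infty\le Q^{O(1)}\eta^{1/5}\le\delta .
\]

\emph{Refinement.} The matrix $\m J^p$ is within $Q\delta$ of a column submatrix of the matrix $\m J_{m_1}$ of $\mu_p$. Thus it is injective and $\|(\m J^p)^\dagger\|\le\kappa$. The inverses $\m M_{k,p}^{-1}$ used in $\cS$ have norm at most $Q^{O(1)}$. By \eqref{eq:noise}, $\|\cS\m Z\|_\infty\le\kappa^2\|\m Z\|_\circ$.

Let $\|\m\xi-\m\xi^\star\|_\infty\le\delta$ and differentiate \eqref{eq:poisson}. In the terms with $|t_k^0-p+nN|\le R/5$, replace $\m\xi$ by $\m\xi^0$, and bound the remaining terms by \eqref{eq:tail}. For every direction $\m v$, this gives
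\[
\big\|\cW^1_p\,DG(\m\xi)\m v-\m J^p(\m M_{k,p}\m v_k)_k\big\|\le Q^{O(1)}\delta\,\|\m v\|_\infty .
\]
Consequently $\|\m v-\cS\,DG(\m\xi)\m v\|_\infty\le Q^{O(1)}\kappa\delta\|\m v\|_\infty\le\frac12\|\m v\|_\infty$. Integrating along the segment from $\m\xi^\star$ to $\m\xi^n$ and including the error in evaluating $G$, we obtain from \eqref{eq:iter}
\[
\|\m\xi^{n+1}-\m\xi^\star\|_\infty\le\tfrac12\|\m\xi^n-\m\xi^\star\|_\infty+\kappa^2\big(\|\m E\|_\circ+\varepsilon e^{-R}\big).
\]
The last term is at most $\delta/2$, so all iterates stay within $\delta$ of $\m\xi^\star$. After $O(\log(2/\varepsilon))$ steps the error is at most $2\kappa^2\|\m E\|_\circ+\varepsilon/5$. Undoing the shift of the phases multiplies it by at most $1+\pi<5$. Since $10\kappa^2\le e^R$, the error bound follows. The number of operations was bounded in Section~\ref{sec:alg}.\qed

\subsection{Proof of Proposition~\ref{prop:reg}}\label{sec:reg}
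We now write $t_k$ for the nodes of $\mu_p$ in $\bT_R$ and identify sets of nodes with sets of indices. For a set $S$ of at most $R/10$ nodes, define the annihilating filter
\[
h_S(t)=\prod_{x\in S}\sin^2\frac{\pi(t-x)}R .
\]
It is a trigonometric polynomial of degree $|S|$ with $0\le h_S\le1$. Bernstein's inequality gives $\|h_S\|_{C^3}\le1$. The bound $\sin y\ge2y/\pi$ on $[0,\pi/2]$ and Parseval's identity give
\begin{equation}\label{eq:h}
h_S(t)\ge\big(2\operatorname{dist}(t,S)/R\big)^{2|S|},\qquad \|\cF_m(h_S\nu)\|\le\|\cF_{m+|S|}\nu\| .
\end{equation}
Let $r=\lceil R^{0.7}\rceil$. The following lemma rules out $r$ small singular values at the lower degree $m_0$.

\begin{lemma}\label{lem:det}
With probability at least $1-\exp(-cR^{3/2})$, there is no $r$-dimensional subspace on which $\|\m J_{m_0}\m c\|\le\kappa^{-1/3}\|\m c\|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:det}.
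\end{proof}

It remains to show that one small singular value at degree $m_1$ produces such a subspace. Suppose that $\|\m c\|=1$ and $\|\m J_{m_1}\m c\|<2/\kappa$. Let $S=\{k:|\m c_k|\ge\kappa^{-1/2}\}$.

We claim that $|S|\ge r$. Suppose not. Choose $k$ with $|\m c_k|\ge(2R)^{-1/2}$ and write $h_{S\setminus\{k\}}\cT\m c=\cT\m c'$. By \eqref{eq:mult} and \eqref{eq:h}, the blocks of $\m c'$ vanish on $S\setminus\{k\}$ and have norm at most $2\kappa^{-1/2}$ outside $S$, while $|\m c'_k|\ge Q^{-O(r)}$. For a single node, the Fourier coefficients of orders $0$ and $1$ in channel $l$ have moduli $|\alpha+i\theta_l|$ and $|\alpha+i\theta_l+2\pi i\beta/R|$. They control the block up to a factor $CR$. Therefore
\[
\|\cF_1\cT\m c'\|\ge Q^{-O(r)}-Q\kappa^{-1/2}>2/\kappa
\]
by \eqref{eq:scales}. This contradicts the second inequality in \eqref{eq:h} and proves the claim.

Choose $S_0\subset S$ with $|S_0|=r$. For $k\in S_0$, write $h_{S_0\setminus\{k\}}\cT\m c=\cT\m c^{(k)}$. Among the blocks of $\m c^{(k)}$ indexed by $S_0$, only the $k$th is nonzero, and its norm is at least $Q^{-O(r)}\kappa^{-1/2}$. Since $m_0+r\le m_1$, we also have $\|\m J_{m_0}\m c^{(k)}\|\le2/\kappa$. Thus, for all $\m y\in\bR^{S_0}$,
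\[
\Big\|\sum_ky_k\m c^{(k)}\Big\|\ge Q^{-O(r)}\kappa^{-1/2}\|\m y\|,\qquad
\Big\|\m J_{m_0}\sum_ky_k\m c^{(k)}\Big\|\le\frac{2\sqrt r}{\kappa}\|\m y\| .
\]
By \eqref{eq:scales}, the $\m c^{(k)}$ span a subspace of the kind excluded in Lemma~\ref{lem:det}.\qed

\subsection{Proof of Proposition~\ref{prop:decode}}\label{sec:decode}
We need two deterministic lemmas, both proved in Appendix~\ref{app:two}. The first is a local inverse estimate that allows vanishing amplitudes. The second undoes an annihilating filter.

\begin{lemma}\label{lem:cell}
Let $(t_j,\m\phi_j)_j$ be the nodes and phases of a regular candidate, and let $(\tilde t_j,\tilde{\m\phi}_j)_j$ differ from them by at most $\kappa^{-2}$ in every coordinate. For arbitrary real $a_j,\tilde a_j$, the measure $\zeta=\sum_j(\tilde a_j\tilde{\m u}_j\delta_{\tilde t_j}-a_j\m u_j\delta_{t_j})$ satisfies $\|\zeta\|_{-1}\le Q\kappa\|\cF_{m_1}\zeta\|$.
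\end{lemma}

\begin{lemma}\label{lem:div}
Let $S\subset\bT_R$ be $1/Q$-separated with $|S|\le s$, where $1\le s\le R/10$. Every $\bC^L$-valued measure $\nu$ satisfies
$\|\nu\|_{-3}\le Q^{O(s)}\big(\|\cF_s\nu\|+\|h_S\nu\|_{-1}\big)$.
\end{lemma}

Write $\mu=\mu_p=\sum_ka_k\m u_k\delta_{t_k}$, where the $a_k$ and $t_k$ are deterministic, and let $s=\lceil R^{0.9}\rceil$. Note that $m_1+2s\le m_2$. Call $(\mu,\mu')$ a \emph{fitting pair} if $\mu'$ is a regular candidate and $\nu=\mu-\mu'$ satisfies $\|\cF_{m_2}\nu\|\le2\eta$. For $n\in\{0,1\}$, call node $k$ \emph{$n$-wrong} for this pair if
\[
|a_k|>\eta^{1/4}\qquad\text{and}\qquad|\inp{\nu,\chi_{t_k,n}}|>\eta^{1/4},
\]
with the test functions \eqref{eq:chi}.

\emph{Step 1: few nodes are wrong.} Fix $n$ and a set $S$ of $s$ nodes, and condition on the phases outside $S$. Then $h_S\mu$ is fixed. Consider all fitting pairs, over all values of the phases in $S$, for which every node of $S$ is $n$-wrong. Sort these pairs into classes according to the number of nodes of $\mu'$ and the cube of side $\kappa^{-2}$ that contains its nodes and phases. There are at most $\kappa^{O(R)}=\exp(O(R^{1.8}))$ classes.

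Let $(\mu,\mu')$ and $(\tilde\mu,\tilde\mu')$ belong to one class, with differences $\nu$ and $\tilde\nu$. Then
\[
h_S(\nu-\tilde\nu)=h_S\tilde\mu'-h_S\mu'
\]
has the form considered in Lemma~\ref{lem:cell}, and its image under $\cF_{m_1}$ has norm at most $4\eta$ by \eqref{eq:h}. Lemmas~\ref{lem:cell} and~\ref{lem:div} and \eqref{eq:scales} give
\begin{equation}\label{eq:list}
\|\nu-\tilde\nu\|_{-3}\le Q^{O(s)}\kappa\eta=\eta^{1-o(1)} .
\end{equation}
Fix one representative $\tilde\nu$ in each class and put $\m d_k=\inp{\tilde\nu,\chi_{t_k,n}}$ for $k\in S$. These vectors do not depend on the actual phases in $S$, and $\eta^{1/4}<|\m d_k|\le C$.

Suppose that the actual phases occur in a pair $(\mu,\mu')$ of this class. Since $\inp{\mu,\chi_{t_k,n}}=a_k\m u_k$, \eqref{eq:list} yields
\[
\big|a_k\m u_k-\m d_k-\inp{\mu',\chi_{t_k,n}}\big|\le\eta^{3/4}\qquad(k\in S).
\]
The vector $\inp{\mu',\chi_{t_k,n}}$ comes from at most one atom, so its entries have a common modulus. Choose $l$ with $|d_{k,l}|\ge\eta^{1/4}/\sqrt L$, and any $l'\ne l$. Then
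\[
\Big|\,|a_ku_{k,l}-d_{k,l}|^2-|a_ku_{k,l'}-d_{k,l'}|^2\Big|\le C\eta^{3/4}.
\]
We have $|a_kd_{k,l}|\ge\eta^{1/2}/\sqrt L$. Given $u_{k,l'}$, this inequality therefore confines $\cos(\phi_{k,l}-\arg d_{k,l})$ to an interval of length $C\eta^{1/4}$, which has probability at most $C\eta^{1/8}$. These events are independent for different $k\in S$. A union bound over $n$, $S$ and the classes shows that, except with probability
\[
2\cdot2^{2R}\exp(O(R^{1.8}))\,(C\eta^{1/8})^s\le\exp(-cR^{1.9}),
\]
every fitting pair has fewer than $2s$ nodes that are $0$-wrong or $1$-wrong.

\emph{Step 2: few wrong nodes imply a small error.} Take a fitting pair whose set $S$ of wrong nodes has $|S|<2s$. For each $k\notin S$ we define a measure $\nu_k$. If $|a_k|\le\eta^{1/4}$, let $\nu_k=a_k\m u_k\delta_{t_k}$. Otherwise let
\[
\nu_k=\chi_{t_k,0}\,\nu=a_k\m u_k\delta_{t_k}-\m v\delta_{t'},\qquad\text{where }\m v\delta_{t'}=\chi_{t_k,0}\,\mu' .
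\]
In the second case, $|a_k\m u_k-\m v|\le\eta^{1/4}$ and $|t'-t_k|\,|\m v|\le2\eta^{1/4}$, because $k$ is not wrong. In both cases $\|\nu_k\|_{-1}\le C\eta^{1/4}$. Put $\nu^\flat=\sum_{k\notin S}\nu_k$.

The measure $\nu-\nu^\flat$ consists of the true atoms on $S$ and real multiples of the atoms of $\mu'$. Hence $h_S(\nu-\nu^\flat)=\cT'\m c$, where $\cT'$ is formed from the nodes and phases of $\mu'$ and only the $\alpha$-entries of $\m c$ are nonzero. By the regularity of $\mu'$ and \eqref{eq:h},
\[
\|\m c\|\le\kappa\,\|\cF_{m_2}(\nu-\nu^\flat)\|\le Q\kappa\eta^{1/4}.
\]
Therefore $\|h_S\nu\|_{-1}\le Q^2\kappa\eta^{1/4}$. Lemma~\ref{lem:div} and \eqref{eq:scales} now give $\|\nu\|_{-3}\le Q^{O(s)}\kappa\eta^{1/4}\le\eta^{1/5}$.\qed

\section{Conclusion}
For full data, random phases and a fixed number $L\ge2$ of channels, the asymptotic separation threshold of CAFE is $(1/2+1/L)/N$. With bounded dynamic range, every larger constant permits stable recovery in almost linear time. For every smaller constant, recovery cannot be guaranteed at any cost. The CA property therefore delivers, in this regime, the whole gain suggested by counting parameters.

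Two questions remain. The local search should be replaced by a practical procedure, for which the Hankel--Toeplitz methods of \cite{WYX,SMART} are natural candidates. Also, the windowing argument needs consecutive samples, so it does not settle the missing data case.

\appendix

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
\emph{A distinguished monomial.} Let $\m v(t)=(e^{2\pi ijt/R})_{|j|\le m}$, and let $\m J^{\bC}_m$ be the complex matrix that maps each real $\m c$ to $(\cF_m\cT\m c,\cF_m\overline{\cT\m c})$. For real $\m c$ we have $\|\m J_m^\bC\m c\|=\sqrt2\|\m J_m\m c\|$. The rows of $\m J_m^\bC$ form $2L$ groups, indexed by basis vectors $\m e_l^\pm$. Node $k$ contributes the $L+2$ columns
\begin{gather*}
\sum_l(u_{k,l}\m e_l^++u_{k,l}^{-1}\m e_l^-)\otimes\m v(t_k),\qquad
\sum_l(u_{k,l}\m e_l^++u_{k,l}^{-1}\m e_l^-)\otimes\m v'(t_k),\\
i(u_{k,l}\m e_l^+-u_{k,l}^{-1}\m e_l^-)\otimes\m v(t_k),\qquad l=1,\dots,L.
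\end{gather*}
Let $\Omega_k$ be their exterior product, viewed as a Laurent polynomial in $\m u_k$. Put $A_l=u_{k,l}\m e_l^+\otimes\m v(t_k)$ and $B_l=u_{k,l}^{-1}\m e_l^-\otimes\m v(t_k)$. Then
\[
\Big(\sum_l(A_l+B_l)\Big)\wedge\bigwedge_l(A_l-B_l)=\sum_l\pm2\,A_l\wedge B_l\wedge\bigwedge_{l'\ne l}(A_{l'}-B_{l'}).
\]
Each exponent vector on the right has exactly one zero entry, and its other entries are $\pm1$. The column containing $\m v'$ changes one entry by $\pm1$. Thus all exponents in $\Omega_k$ lie in $[-2,2]$.

Call $(\varsigma,l)\in\{+,-\}\times\bZ/L\bZ$ a \emph{type}, and associate with it the monomial
\begin{equation}\label{eq:mono}
u_{k,l}^{2\varsigma}\prod_{l'\ne l,\,l+1}u_{k,l'}^{\varsigma}.
\end{equation}
It arises in only one way, since the exponent $2\varsigma$ forces the choice of term in the column containing $\m v'$. Up to a scalar of modulus $2$, its coefficient in $\Omega_k$ is the exterior product of
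\begin{equation}\label{eq:vectors}
\m e_{l'}^{\varsigma}\otimes\m v(t_k)\quad(l'=1,\dots,L),\qquad
\m e_l^{\varsigma}\otimes\m v'(t_k),\qquad
\m e_{l+1}^{-\varsigma}\otimes\m v(t_k).
\end{equation}
If $2L$ nodes are given the $2L$ different types, then each row group receives exactly $L+2$ of the vectors \eqref{eq:vectors}. A group that receives $\m v'(t_k)$ also receives $\m v(t_k)$.

\emph{Completion to a square matrix.} Take $m=m_0$ and $n=2m_0+1$. Assign types periodically to the nodes of $\mu_p$, in their order in $[-R/4,R/4]$. Fix a row group and list the nodes of the vectors it receives, with multiplicity. Since $(L+2)/(2L)=\rho_L$, an arc of length $x$ contains at most
\[
\rho_Lx/\rho+C\Lambda\le xn/R+C\Lambda
\]
members of the list. The whole list has at most $\rho_LR/(2\rho)+C\Lambda\le n$ members.

For a large constant $C'$, the members can be matched to distinct points of the grid $(R/n)\bZ$ at distance at most $C'\Lambda$. To verify Hall's condition, take any sublist and the union of the arcs of radius $C'\Lambda$ about its members. If this union is the whole circle, it contains all $n$ grid points. Otherwise, a component of length $x$ contains at least $xn/R-1$ grid points and at most $(x-2C'\Lambda)n/R+C\Lambda$ members of the sublist, which is no more.

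Move each unmatched grid point by at most $1/(4Q)$ so that it is at least $1/(4Q)$ from every node. For each resulting point $x$, add a column $\m v(x)$ supported in this row group. Do this in all groups, and call the matrix of added columns $\m V$. Then
\[
D(\m u)=\det\,[\m J^\bC_{m_0}\ \ \m V]
\]
is a Laurent polynomial. Let $D_*$ be its coefficient at the product of the monomials \eqref{eq:mono}. Different nodes involve different variables. Hence $D_*$ is, up to a scalar of modulus at least one, a product of $2L$ confluent Vandermonde determinants of order $n$.

\emph{Size of the coefficient.} Consider one of these determinants. Let $x_1,\dots,x_n$ be its points with multiplicity, indexed so that $x_j$ is within $C'\Lambda$ of $jR/n$. Put $z_j=e^{2\pi ix_j/R}$ and $z_j^0=e^{2\pi ij/n}$. The determinant has modulus at least
\[
R^{-n}\prod_{j<j',\ z_j\ne z_{j'}}|z_j-z_{j'}| .
\]
Fix $j$. If $j'$ is at cyclic distance $d$ from $j$, then $|z_j-z_{j'}|\ge(1-C''\Lambda/d)|z_j^0-z_{j'}^0|$. Over the indices with $d\ge2C''\Lambda$, the product of the factors $1-C''\Lambda/d$ is at least $R^{-O(\Lambda)}$. For the remaining $O(\Lambda)$ indices, each nonzero $|z_j-z_{j'}|$ is at least $Q^{-O(1)}$. Since $\prod_{j'\ne j}|z_j^0-z^0_{j'}|=n$ and each factor of this product is at most $2$,
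\[
\prod_{j':\,z_{j'}\ne z_j}|z_j-z_{j'}|\ge Q^{-O(\Lambda)}\ge\exp(-O(R^{0.1})).
\]
It follows that $|D_*|\ge\exp(-O(R^{1.1}))$.

\emph{Anticoncentration.} Let $P\ne0$ be a Laurent polynomial in one variable with exponents in $[-2,2]$. On the unit circle,
\[
|P(u)|=M\prod_y\frac{|u-y|}{\max\{1,|y|\}},
\]
where $y$ runs over at most four roots and the Mahler measure $M$ is at least $1/16$ times the modulus of every coefficient. For uniform $u$, each factor in the product has a uniformly bounded moment of order $-1/2$. By H\"older's inequality, $\bE|P(u)|^{-1/8}\le C|P_*|^{-1/8}$ for every coefficient $P_*$. Applying this to one variable at a time gives
\[
\bE|D(\m u)|^{-1/8}\le C^{2RL}|D_*|^{-1/8}\le\exp(O(R^{1.1})).
\]

If the subspace in the lemma exists, then $[\m J_{m_0}^\bC\ \ \m V]$ has $r$ singular values at most $2\kappa^{-1/3}$. Its other singular values are at most $R^{O(1)}$. Hence $|D(\m u)|\le R^{O(R)}\kappa^{-r/3}\le\exp(-R^{3/2}/4)$. By Markov's inequality, this has probability at most $\exp(-R^{3/2}/32+O(R^{1.1}))$.\qed

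\section{Proofs of Lemmas~\ref{lem:cell} and~\ref{lem:div}}\label{app:two}
For Lemma~\ref{lem:cell}, write
\[
\zeta=\sum_j(\tilde a_j-a_j)\m u_j\delta_{t_j}+\sum_j\tilde a_j\big(\tilde{\m u}_j\delta_{\tilde t_j}-\m u_j\delta_{t_j}\big),
\]
and put $\m c_j=\big(\tilde a_j-a_j,\ \tilde a_j(\tilde t_j-t_j),\ \tilde a_j(\tilde{\m\phi}_j-\m\phi_j)\big)$. Taylor's theorem, applied to the second sum, gives
\[
\|\zeta\|_{-1}\le C\sqrt R\,\|\m c\|,\qquad \|\zeta-\cT\m c\|_{-2}\le C\sqrt R\,\kappa^{-2}\|\m c\| .
\]
The exponentials defining $\cF_{m_1}$ have bounded $C^2$ norms. By regularity,
\[
\|\cF_{m_1}\zeta\|\ge(\kappa^{-1}-CR\kappa^{-2})\|\m c\|\ge\|\m c\|/(2\kappa),
\]
and the lemma follows.

For Lemma~\ref{lem:div}, let $\|g\|_{C^3}\le1$ and consider
\[
H(t)=\sum_{x\in S}h_{S\setminus\{x\}}(t)\Big(y_x+y'_x\sin\frac{2\pi(t-x)}R\Big).
\]
The term indexed by $x$ vanishes to second order at the other points of $S$. By \eqref{eq:h}, there are coefficients $y_x,y_x'$ of size at most $Q^{O(s)}$ for which $H=g$ and $H'=g'$ on $S$. Then $H$ has degree at most $s$ and $\|H\|_{C^3}\le Q^{O(s)}$.

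Within distance $1/(2Q)$ of $x\in S$, Taylor's theorem gives $g-H=(t-x)^2g_1$ and $h_S=(t-x)^2h_1$, where $g_1$ and $h_1$ have $C^1$ norms at most $Q^{O(s)}$. On this interval $h_1\ge Q^{-O(s)}$ by \eqref{eq:h}, and outside these intervals $h_S\ge Q^{-O(s)}$. Thus $\|(g-H)/h_S\|_{C^1}\le Q^{O(s)}$. The lemma follows from
\[
\inp{\nu,g}=\inp{\nu,H}+\inp{h_S\nu,(g-H)/h_S}.\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Index the $N$ rows symmetrically about zero, by half-integers if $N$ is even. After choosing real representatives of the frequencies, this only shifts the phases. Up to nonzero column factors, the complexified Jacobian of \eqref{eq:model} is then the matrix $\m J^\bC$ of Appendix~\ref{app:det}, with $R=N$ and $\m v(t)\in\bC^N$.

Fix an index $k_0$. Among the other nodes, give each type to $\lceil N/(L+2)\rceil$ of them. Every row group receives at least $N$ of the vectors \eqref{eq:vectors}. By the uniqueness of Hermite interpolation, these vectors span $\bC^{2LN}$.

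For a node of type $(\varsigma,l)$, substitute $u_{k,l}=T^{3\varsigma}$, $u_{k,l+1}=T^{\varsigma}$, and $u_{k,l'}=T^{2\varsigma}$ for the other channels. By the description of the exponents in $\Omega_k$, \eqref{eq:mono} is the unique monomial of highest degree in $T$. As $T\to\infty$, the span of the columns of node $k$ therefore converges to the span of \eqref{eq:vectors}. For large $T$, the columns of the nodes other than $k_0$ thus span $\bC^{2LN}$. Some maximal minor of these columns is then a nonzero Laurent polynomial, and it is nonzero for almost all real phases.

For such phases, the differential of $\m X^\star$ with respect to the parameters of the other nodes is surjective. The implicit function theorem proves the first claim. It also follows that $(\m f,\m b,\m\phi)\mapsto(\m X^\star,f_{k_0})$ is a submersion almost everywhere, so preimages of null sets are null. An estimator can be exact only if $(\m X^\star,f_{k_0})$ lies on the graph of one of its $K$ output coordinates. These graphs are null sets, which proves the second claim.\qed

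\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}
We use the standard properties of the dimension of semialgebraic sets \cite{BPR}, regarding frequencies and phases as points of the unit circle.

\begin{lemma}\label{lem:fiber}
Let $W\subset\bC^m$ be a subspace of dimension $d\ge1$ on which any $d$ coordinates are linearly independent. The vectors in $W$ with prescribed moduli in $n$ given coordinates form a set of real dimension at most $\max\{2d-n,1\}$.
\end{lemma}

\begin{proof}
Consider the complex algebraic cone $\Sigma=\{\m x\m y^T:\m x\in W,\ \m y\in\overline W\}$, and let $\pi:\Sigma\to\bC^n$ select the $n$ given diagonal entries. At a nonzero point of $\pi^{-1}(0)$, the vector $\m x$ vanishes in some $n_1<d$ of these coordinates and $\m y$ vanishes in the other $n-n_1<d$. Hence
\[
\dim_\bC\pi^{-1}(0)\le\max\{2d-n-1,0\}.
\]
Every other fiber obeys the same bound, because its points at infinity lie in the projectivization of $\pi^{-1}(0)$. For the vectors $\m x$ in the lemma, the matrices $\m x\m x^H$ are Hermitian points of a single fiber. Hermitian matrices are a real form of $\bC^{m\times m}$, so the real dimension of this set of points is at most the complex dimension of the fiber. Finally, $\m x\m x^H$ determines $\m x$ up to one phase.
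\end{proof}

Fix $(\m f,\m b)$ and a competitor $(\m f',\m b')$ with at most $K$ frequencies that is not a reordering of it. Let $k_1$ be the number of shared frequencies with different amplitudes, $k_2$ the number of unshared true frequencies, and $k_3$ the number of unshared competing frequencies. Then $k_3\le k_2$ and $k_1+k_2\ge1$. The competitors with a given pattern of coincidences form a semialgebraic set of dimension $k_1+2k_3$.

Let $Z(\m f',\m b')$ be the set of phase vectors of one channel for which that channel can also be represented with $(\m f',\m b')$. Given two such representations, let $\m x$ be the difference of their coefficient vectors, indexed by the union of the frequencies. It is nonzero at the $k_1+k_2+k_3$ frequencies just counted, and at some $k_0$ of the remaining ones. Fix this support, of size $m=k_0+k_1+k_2+k_3$.

The vector $\m x$ lies in the kernel of an $N\times m$ Vandermonde matrix. Hence $m\ge N+1\ge7$, and Lemma~\ref{lem:fiber} applies with $d=m-N$ and $n=k_2+k_3$. The vector $\m x$ determines the true phase at each unshared true frequency. At a shared frequency in its support, it leaves at most two choices, since two circles with distinct centers meet in at most two points. The corresponding part of $Z(\m f',\m b')$ therefore has codimension at least
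\[
k_0+k_1+k_2-\max\{2d-n,1\}=\min\{2N-k_0-k_1-k_3,\ k_0+k_1+k_2-1\}.
\]
Both terms of the minimum, multiplied by $L$, exceed $k_1+2k_3$. For the first,
\[
L(2N-k_0-k_1-k_3)\ge L(2N-K)>2K\ge k_1+2k_3 .
\]
For the second, since $L\ge3$ and $k_3\le k_2$,
\[
L(k_0+k_1+k_2-1)-(k_1+2k_3)\ge3k_0+2k_1+k_2-3\ge m/2-3>0 .
\]
The union of the sets $Z(\m f',\m b')^L$ over all competitors with a given pattern thus has dimension less than $KL$. There are finitely many patterns, so the phases that admit a competitor form a null set.\qed

\end{document}
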